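# SHARP ERROR BOUNDS FOR DIFFUSION LEARNING WITH A CONVEX SUM OF NON-CONVEX COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusion adaptation with a constant step-size can minimize a strongly convex sum of non-convex local costs, up to a residual error. Zhang, Chen and Richard gave an upper bound on this error. Under their assumptions, we determine its worst-case value up to a universal factor, jointly in the step-size, the mixing rate, the noise level, the gradient disagreement and the three curvature constants. The network contribution is a product of two factors. One depends on upper smoothness, the other on lower smoothness, and each saturates at the gradient disagreement. Explicit examples match our bounds on the mean-square deviation and the time-averaged excess risk. They also match our last-iterate bound, except for nearly convex local costs, where a gap logarithmic in the condition number remains.

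***Index Terms*—** Diffusion adaptation, sum-of-non-convex objective, steady-state error, lower bounds.

## 1. INTRODUCTION

In diffusion adaptation, also called decentralized SGD, the nodes of a network alternate a stochastic gradient step with an average over their neighbors [1]. A constant step-size lets the network keep adapting, at the price of a steady-state error. For convex local costs this error is well studied. Koloskova et al. [2] bound it through the spectral gap of the combination matrix, Takezawa et al. [3] use the whole spectrum, and Versini et al. [4] analyze the iterates as a Markov chain.

The strongly convex guarantees in these works require every local cost to be convex. General non-convex analyses [5, 6] avoid this requirement. However, they measure curvature by a single Lipschitz constant, so they cannot distinguish mild from severe non-convexity.

Between the two lies the sum-of-non-convex setting. Here the global cost is $c$-strongly convex and the local curvatures lie in $[-\Delta,\delta]$. Convergence with decreasing step-sizes is studied in [7, 8]. For variance-reduced methods, Allen-Zhu and Yuan [9] showed that the product $\delta\Delta$ can replace $\Delta^2$. Liu and Low [10] carried this to gradient tracking with multiple consensus rounds, assuming $\Delta\ge\delta$. The closest work is that of Zhang, Chen and Richard [11]. For diffusion with step-size $\mu<1/(4\delta)$ on $N$ nodes, their Theorem 1 gives convergence at rate $1-c\mu(1-2\mu\delta)$ to an excess risk of order at most

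$$\frac{\delta}{c}\,\mu\sigma^2+\frac{(\delta+\Delta)^2}{c}\cdot\frac{\lambda^2\mu^2(\zeta^2+N\sigma^2)}{(1-\lambda)^2}.\tag{1}$$

Here $\lambda$ is the mixing rate, $\zeta$ the gradient disagreement and $\sigma^2$ the noise variance.

In this paper, we show that over the same range of step-sizes the worst-case time-averaged excess risk has exact order

$$\mu\sigma^2+\frac1c\,\min\{\zeta,\delta r\}\,\min\{\zeta,(\Delta+c)r\},\tag{2}$$

where

$$r=r_1+r_2,\qquad r_1=\frac{\lambda\mu\zeta}{1-\lambda},\qquad r_2=\frac{\lambda\mu\sigma}{\sqrt{1-\lambda^2}}.\tag{3}$$

The lower bound holds whenever $N\ge3$ and $\delta\ge2c$. The last iterate, which is the quantity bounded in [11], converges at rate $1-c\mu$ to the level (2) with additional logarithms of $\delta/c$. To our knowledge, the linear dependence on $\Delta+c$ for $\Delta<\delta$, the two saturations and the matching lower bounds are new.

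**Notation.** We regard $\mathbb C^M$ as a real Euclidean space with inner product $\langle x,y\rangle=\mathfrak{Re}\{x^{\mathrm H}y\}$. Gradients and Hessians refer to this structure. The all-one vector is $\mathbb 1$, and nonexpansive means $1$-Lipschitz. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

## 2. DIFFUSION ADAPTATION WITH SUM-OF-NON-CONVEX COST

### 2.1. Model assumptions

Node $k\in\{1,\dots,N\}$ holds a differentiable cost $J_k:\mathbb C^M\to\mathbb R$. The network seeks

$$w^o=\arg\min_w J^{\rm glob}(w),\qquad J^{\rm glob}=\frac1N\sum_{k=1}^NJ_k.\tag{4}$$

We write $F=J^{\rm glob}-J^{\rm glob}(w^o)$ for the excess risk and $h_k=J_k-J^{\rm glob}$, so that $\sum_kh_k=0$.

### 2.2. Diffusion adaptation for distributed estimation

All nodes start from the same point $w_0$, as in the warm-up strategy of [11]. They run the adapt-then-combine recursion

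$$\psi_{k,i}=w_{k,i-1}-\mu\big(\nabla J_k(w_{k,i-1})+s_{k,i}\big),\qquad w_{k,i}=\sum_\ell a_{\ell k}\psi_{\ell,i},\tag{5}$$

where $s_{k,i}$ is the gradient noise. **Throughout, $0<\mu\le1/(4\delta)$.**

**D.1.** *The iterates up to time $i$ generate the $\sigma$-field $\mathcal F_i$. Their average at time $i$ is $\bar w_i=\frac1N\sum_kw_{k,i}$.*

**D.2.** *The steady-state errors are*

$$\mathrm{ER}=\limsup_{i\to\infty}\mathbb EF(\bar w_i),\qquad \overline{\mathrm{ER}}=\limsup_{T\to\infty}\frac1T\sum_{i<T}\mathbb EF(\bar w_i),\qquad \mathrm{MSD}=\limsup_{i\to\infty}\mathbb E\|\bar w_i-w^o\|^2.$$

The assumptions are those of [11], with A.4 written as an inequality.

**A.1.** *$J^{\rm glob}$ is $c$-strongly convex, with $c>0$.*

**A.2.** *There are $\delta\ge c$ and $\Delta\ge0$ such that, for all $k,x,y$,*

$$-\tfrac\Delta2\|x-y\|^2\le J_k(x)-J_k(y)-\langle\nabla J_k(y),x-y\rangle\le\tfrac\delta2\|x-y\|^2.$$

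**A.3.** *$\|\nabla J_k(w)-\nabla J_\ell(w)\|\le\zeta$ for all $k,\ell,w$.*

**A.4.** *$A=(a_{\ell k})$ is doubly stochastic, and $\|A-\frac1N\mathbb 1\mathbb 1^\top\|\le\lambda$ with $\lambda\in(0,1)$.*

**A.5.** *$\mathbb E\{s_{k,i}|\mathcal F_{i-1}\}=0$ and $\mathbb E\{\|s_{k,i}\|^2|\mathcal F_{i-1}\}\le\sigma^2$.*

Thus $F$ is convex with $\delta$-Lipschitz gradient, and each $h_k$ is $\zeta$-Lipschitz.

Let $\bar\sigma^2$ bound the conditional variance of $\frac1N\sum_ks_{k,i}$. One can always take $\bar\sigma^2=\sigma^2$. If the noise is conditionally uncorrelated across nodes, one can take $\bar\sigma^2=\sigma^2/N$. Finally, set

$$\gamma=\frac{\lambda\mu}{1-\lambda},\qquad\Lambda=1+\log\frac\delta c,\qquad\Psi_q=\frac1c\min\{\zeta,\delta r\}\min\{\zeta,(\Delta+qc)r\}.$$

## 3. CONVERGENCE ANALYSIS

The analysis has three steps. We first show that $r$ bounds the distance to consensus. We then bound the resulting gradient error in four ways. A descent lemma converts each of these into a bound on the risk, and the four together give the product in (2).

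For a family $x=(x_1,\dots,x_N)$ with mean $\bar x$, define its spread $S(x)$ by

$$S(x)^2=\frac1N\sum_k\|x_k-\bar x\|^2=\frac1{2N^2}\sum_{k,\ell}\|x_k-x_\ell\|^2.$$

This is a seminorm, and $S(x)^2\le\frac1N\sum_k\|x_k\|^2$. By the second formula, applying one nonexpansive map to all the $x_k$ does not increase it. Let $\rho_i^2=\mathbb E\,S(w_{1,i},\dots,w_{N,i})^2$.

**Lemma 1 (Consensus Distance).** *Under A.1–A.5, $\rho_i\le r$ for all $i$.*

*Proof.* The map $w\mapsto w-\mu\nabla F(w)$ is nonexpansive. The adaptation step applies this map and then subtracts $\mu\nabla h_k(w_{k,i-1})+\mu s_{k,i}$. The combination step multiplies the spread by at most $\lambda$. Since the noise is conditionally centered,

$$\rho_i^2\le\lambda^2\big[(\rho_{i-1}+\mu\zeta)^2+\mu^2\sigma^2\big].\tag{6}$$

We have $\lambda(r_1+\mu\zeta)=r_1$ and $\lambda^2(r_2^2+\mu^2\sigma^2)=r_2^2$. Hence $\rho_{i-1}\le r$ implies $\rho_i^2\le r_1^2+2\lambda r_1r_2+r_2^2\le r^2$. The claim follows from $\rho_0=0$. ∎

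We view the network at time $i$ in two ways. Each view consists of a random point $x$, a direction $g$ and a noise level $\nu$.

- In the *centroid view*, $x=\bar w_i$, $g=\frac1N\sum_k\nabla J_k(w_{k,i})$ and $\nu=\bar\sigma$.
- In the *nodal view*, $x=w_{k,i}$, $g=\nabla J_k(w_{k,i})$ and $\nu=\sigma$, where $k$ is uniform and independent of the iterates.

We write $\mathbb E_i$ for expectation in the chosen view at time $i$. The next definition is a variant of the inexact oracle of Devolder et al. [12].

**D.3.** *A pair $\alpha,\beta\ge0$ is admissible for a view if the following hold for every $i$, every $\eta>0$ and every nonexpansive map $P$, with $\epsilon=\alpha+\beta/\eta$:*

$$\mathbb E_i\|g-\nabla F(x)\|^2\le\delta\alpha+\beta,\tag{7}$$

$$\mathbb E_i\langle g,x-Px\rangle\ge\mathbb E_i\Big\{F(x)-F(Px)-\frac\eta2\|x-Px\|^2\Big\}-\epsilon.\tag{8}$$

By convexity of $F$ and Young's inequality, (8) always holds with

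$$\epsilon=\frac1{2\eta}\,\mathbb E_i\|g-\nabla F(x)\|^2.\tag{9}$$

In particular, when $\alpha=0$ only (7) needs to be checked.

**Lemma 2 (Perturbation Bounds).** *Under A.1–A.5, the following pairs are admissible:*

*(a) $(\delta r^2,\ \delta\Delta r^2)$ for the centroid view;*

*(b) $(0,\ \delta^2r^2+4\delta\zeta r)$ for the centroid view;*

*(c) $(0,\ \zeta^2)$ for the nodal view;*

*(d) $(2\zeta r,\ 2\Delta\zeta r)$ for the nodal view, provided $\zeta\le\delta r$.*

For $\Delta\ge\delta$, an estimate like (a) appears in [10, Lemmas 6.3 and 6.4].

*Proof.* Fix $i$, and write $w_k=w_{k,i}$ and $V=S(w_1,\dots,w_N)^2$. By Lemma 1, $\mathbb EV\le r^2$ and $\mathbb E\sqrt V\le r$. Put $\theta=\eta/(\eta+\Delta)\in(0,1]$, so that $\theta\Delta\le\eta$ and $1/\theta=1+\Delta/\eta$.

*Centroid view.* Define

$$D=\frac1N\sum_k\big[J_k(x)-J_k(w_k)-\langle\nabla J_k(w_k),x-w_k\rangle\big].$$

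Apply A.2 to the points $x+u$ and $w_k$, and average over $k$. For every $u$ this gives

$$-\tfrac\Delta2(\|u\|^2+V)\le F(x+u)-F(x)-\langle g,u\rangle+D\le\tfrac\delta2(\|u\|^2+V).\tag{10}$$

Taking $u=0$ shows that $-\Delta V/2\le D\le\delta V/2$. Also $D\ge-2\zeta\sqrt V$, since $J^{\rm glob}$ is convex and each $h_k$ is $\zeta$-Lipschitz.

Let $f=g-\nabla F(x)$ and take $u=-f/\delta$. By convexity, the middle term of (10) is then at least $\|f\|^2/\delta+D$. Therefore

$$\|f\|^2\le\delta^2V-2\delta D\le\delta^2V+\delta\min\{\Delta V,\,4\zeta\sqrt V\}.$$

This proves (b), and (7) for (a). If $\Delta\ge\delta$, then (9) is at most $\delta\Delta r^2/\eta$, which completes (a).

If $\Delta<\delta$, take $u=-\theta(x-Px)$ in the left inequality of (10). Convexity gives $F(x)-F(x+u)\ge\theta(F(x)-F(Px))$. Hence

$$\langle g,x-Px\rangle\ge F(x)-F(Px)-\frac{\theta\Delta}2\|x-Px\|^2-\frac{(\delta+\Delta)V}{2\theta}.$$

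The last fraction has expectation at most $\delta r^2(1+\Delta/\eta)$, as required.

*Nodal view.* Here $g-\nabla F(x)=\nabla h_k(w_k)$. This proves (c). It also proves (7) for (d), because $\zeta^2\le\delta\zeta r$ in that case.

Let $z_k=(1-\theta)w_k+\theta Pw_k$. Lower smoothness of $J_k$ and convexity of $F$ give

$$\theta\langle\nabla J_k(w_k),w_k-Pw_k\rangle\ge\theta\big(F(w_k)-F(Pw_k)\big)+h_k(w_k)-h_k(z_k)-\frac{\theta^2\Delta}2\|w_k-Pw_k\|^2.$$

Since $\sum_kh_k=0$, every family $y$ satisfies

$$\Big|\frac1N\sum_kh_k(y_k)\Big|=\Big|\frac1N\sum_k\big(h_k(y_k)-h_k(\bar y)\big)\Big|\le\zeta S(y).$$

The map $(1-\theta)I+\theta P$ is nonexpansive, so $S(z)\le\sqrt V$. Averaging and dividing by $\theta$ yields (8) with $\epsilon=2\zeta r/\theta$. This proves (d). ∎

To control the last iterate, we use a Moreau envelope with a time-varying parameter as the potential. This device is used for centralized SGD by Condat and Richtárik [13] and by Ou et al. [14].

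**Lemma 3 (Descent).** *Let $(\alpha,\beta)$ be admissible for a view with noise level $\nu$, and let $B_q=4q\mu\nu^2+48q\alpha+18\beta/c$. Then*

$$\mathbb EF(\bar w_i)\le(1-c\mu)^iF(w_0)+B_\Lambda,\qquad\overline{\mathrm{ER}}\le B_1,\qquad\tfrac{2c}5\,\mathrm{MSD}\le B_1.$$

*Proof.* By Jensen's inequality, it suffices to prove the bounds with $x$ in place of $\bar w_i$.

*Step 1: the envelope.* For $t>0$, let $F_t(x)=\min_y\{F(y)+\|x-y\|^2/(2t)\}$, with minimizer $P_tx$. We use the following standard facts [15]:

- $P_t$ is nonexpansive, and $p:=\nabla F_t(x)=(x-P_tx)/t$.
- $F_t$ attains its minimum value $0$ at $w^o$, and $F_t\uparrow F_0:=F$ as $t\downarrow0$.
- The convex conjugate of $F_t$ is $F^*+\frac t2\|\cdot\|^2$. Hence $F_t$ is $\frac c{1+ct}$-strongly convex, and its gradient is Lipschitz with constant $\delta_t=1/(t+1/\delta)$.

Evaluating the conjugate representation of $F_{t'}(x)$ at $p$ gives

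$$F_{t'}(x)\ge F_t(x)-\tfrac{t'-t}2\|p\|^2\qquad(t'\ge0).\tag{11}$$

Let $Q=(F(x)-F_t(x))/t$. Then

$$F(x)-F(P_tx)=t\big(Q+\tfrac12\|p\|^2\big),\qquad Q\ge\tfrac12\|p\|^2,\qquad\delta_t\|\nabla F(x)\|^2\le2\delta Q.\tag{12}$$

The first relation is the definition of $F_t$, and the second is (11) with $t'=0$. For the third, replace $F(y)$ in the definition of $F_t$ by its upper bound $F(x)+\langle\nabla F(x),y-x\rangle+\frac\delta2\|y-x\|^2$, and minimize.

*Step 2: one iteration.* Apply (8) with $P=P_t$ and $\eta=1/(8t)$, using the smaller of $\alpha+\beta/\eta$ and (9) as $\epsilon$. Since $\min\{1/t,4\delta\}\le5\delta_t$, division by $t$ gives

$$\mathbb E_i\langle g,p\rangle\ge\mathbb E_i\big\{Q+\tfrac7{16}\|p\|^2\big\}-5\delta_t\alpha-8\beta.$$

The combination step leaves the centroid unchanged. By A.4 and convexity, it does not increase the node average of $F_t$. In both views, smoothness and A.5 therefore give

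$$\mathbb E_{i+1}F_t\le\mathbb E_i\big\{F_t-\mu\langle g,p\rangle+\tfrac12\mu^2\delta_t(\|g\|^2+\nu^2)\big\}.$$

By (7), (12) and $\mu\delta\le1/4$,

$$\tfrac12\mu\delta_t\,\mathbb E_i\|g\|^2\le\tfrac12\mathbb E_iQ+\tfrac14(\delta_t\alpha+\beta).$$

Setting $e(t)=\delta_t(6\alpha+\mu\nu^2/2)+9\beta$, we obtain

$$\mathbb E_{i+1}F_t\le\mathbb E_i\Big\{F_t-\mu\big(\tfrac12Q+\tfrac7{16}\|p\|^2\big)\Big\}+\mu e(t).\tag{13}$$

*Step 3: the last iterate.* Let $t_*=1/(4c)$. For $t\le t_*$, strong convexity gives $\|p\|^2\ge\frac{8c}5F_t$. With (12), this yields

$$\tfrac12Q+\tfrac7{16}\|p\|^2\ge cF_t+\tfrac1{16}\|p\|^2.$$

For $t\le t'\le t+\mu/8$, inequalities (11) and (13) now imply

$$\mathbb E_{i+1}F_t\le(1-c\mu)\,\mathbb E_iF_{t'}+\mu e(t).$$

Fix $t_0\in(0,t_*)$ and iterate backward in time with $t_j=\min\{t_0+j\mu/8,\,t_*\}$. This gives

$$\mathbb E_iF_{t_0}\le(1-c\mu)^iF(w_0)+\mu\sum_{j\ge0}(1-c\mu)^je(t_j).$$

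Bound the terms with $t_j<t_*$ by an integral and the others by a geometric series:

$$\mu\sum_{j\ge0}(1-c\mu)^j\delta_{t_j}\le\mu\delta+8\log(1+\delta t_*)+4\le8\Lambda.$$

The accumulated error is thus at most $B_\Lambda$. Letting $t_0\downarrow0$ proves the first claim.

*Step 4: time average and deviation.* At $t=t_*$,

$$\tfrac12Q+\tfrac7{16}\|p\|^2\ge2c(F-F_{t_*})+\tfrac{7c}{10}F_{t_*}\ge\tfrac c2F.$$

Also $e(t_*)\le cB_1/2$, because $\delta_{t_*}\le4c$. So (13) becomes

$$\mathbb E_{i+1}F_{t_*}\le\mathbb E_iF_{t_*}-\tfrac{c\mu}2\big(\mathbb E_iF-B_1\big).$$

Summing over $i$ bounds $\overline{\mathrm{ER}}$. Since $F\ge F_{t_*}$, the same inequality gives $\limsup_i\mathbb E_iF_{t_*}\le B_1$. The bound on the MSD follows from $F_{t_*}(x)\ge\frac{2c}5\|x-w^o\|^2$. ∎

**Theorem 1 (Network Average Bound).** *Under A.1–A.5, for $0<\mu\le1/(4\delta)$ and every $i\ge0$,*

$$\mathbb EF(\bar w_i)\le(1-c\mu)^iF(w_0)+4\Lambda\mu\sigma^2+96\,\Psi_\Lambda.\tag{14}$$

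*Moreover,*

$$\max\big\{\overline{\mathrm{ER}},\ \tfrac{2c}5\mathrm{MSD}\big\}\le4\mu\sigma^2+96\,\Psi_1.\tag{15}$$

*If $\delta r\le\zeta$, the explicit factor $\sigma^2$ in (14) and (15) can be replaced by $\bar\sigma^2$.*

*Proof.* Apply Lemma 3 with $q\in\{1,\Lambda\}$ and the pairs of Lemma 2.

If $\delta r\le\zeta$, use the centroid view. For pairs (a) and (b), the quantity $48q\alpha+18\beta/c$ is at most $48\,\delta r(\Delta+qc)r/c$ and $90\,\delta r\zeta/c$, respectively.

If $\delta r>\zeta$, use the nodal view. Pairs (c) and (d) give at most $18\zeta^2/c$ and $96\,\zeta(\Delta+qc)r/c$.

In each case the smaller value is at most $96\Psi_q$. ∎

Since $\Lambda\le\delta/c$, the floor in (14) never exceeds a constant multiple of (1). It improves on (1) as follows.

| Quantity | [11, Theorem 1] | Theorem 1 |
|---|---|---|
| Coefficient of $\mu\sigma^2$ | $\delta/c$ | $1+\log(\delta/c)$ |
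| Curvature factor in the network term | $(\delta+\Delta)^2/c$ | $\delta\Delta/c+\delta\Lambda$ |
| Noise factor in the network term | $N\sigma^2/(1-\lambda)^2$ | $\sigma^2/(1-\lambda)$ |
| Network term as $\lambda\to1$ or $\Delta\to\infty$ | unbounded | $O(\zeta^2/c)$ |

The radius $r$ is proportional to $\mu$, so $\Psi_1$ has three regimes. It is quadratic in $\mu$ until $r=\zeta/\max\{\delta,\Delta+c\}$. It is then linear until $r=\zeta/\min\{\delta,\Delta+c\}$, and constant afterward.

**Remark 1.** The proof uses $r$ only as a bound on $\sup_i\rho_i$, so the spectral refinement of [3] extends to non-convex local costs. Suppose $A$ is symmetric with eigenvalues $1,\lambda_2,\dots,\lambda_N$, the noise is conditionally uncorrelated across nodes, and $\gamma\delta\le1/2$. Unrolling (5) gives

$$\rho_i\le\gamma\Big(\zeta+\delta\max_{j<i}\rho_j\Big)+\mu\sigma\chi,\qquad\chi^2=\frac1N\sum_{n\ge2}\frac{\lambda_n^2}{1-\lambda_n^2}.$$

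Theorem 1 then holds with $2(\gamma\zeta+\mu\sigma\chi)$ in place of $r$.

Assumption A.3 excludes quadratic costs with different Hessians. It can be dropped for smaller step-sizes.

**Corollary 1 (Unbounded Disagreement).** *Assume A.1, A.2, A.4 and A.5. Let $\zeta_o^2=\frac1N\sum_k\|\nabla J_k(w^o)\|^2$, let $r_o$ be (3) with $\zeta_o$ in place of $\zeta$, and let $K=\delta(\Delta+\Lambda c)/c$. If $\mu\le1/(4\delta)$ and $\gamma K\le1/30$, then*

$$\mathrm{ER}\le32\Lambda\mu\bar\sigma^2+392\,Kr_o^2.$$

*Proof.* The functions $J_k+\frac\Delta2\|\cdot\|^2$ and $\frac\delta2\|\cdot\|^2-J_k$ are convex with $(\delta+\Delta)$-Lipschitz gradients. Any such function $\phi$ satisfies

$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2(\delta+\Delta)\big[\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\big].$$

Following [9], apply this with $y=w^o$ and average over $k$. Terms common to all nodes do not affect the spread, so

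$$S\big((\nabla J_k(x)-\nabla J_k(w^o))_k\big)^2\le\frac{2(\delta+\Delta)\min\{c+\Delta,\delta\}}c\,F(x)\le4KF(x).$$

Each $\nabla J_k$ is Lipschitz with constant $\max\{\delta,\Delta\}\le K$. Hence (6) holds with $\zeta$ replaced by

$$\zeta_o+K\rho_{i-1}+2\sqrt{K\,\mathbb EF(\bar w_{i-1})}.$$

Let $X$ and $Y$ be the maxima of $\sqrt K\rho_j$ and $\sqrt{\mathbb EF(\bar w_j)}$ over $j\le i$. The induction of Lemma 1 gives

$$X\le\sqrt Kr_o+(X+2Y)/30.$$

Lemma 2(a) uses A.3 only through the bound on $\rho_j$, and Lemma 3 up to time $i$ uses admissibility only before time $i$. Therefore $Y\le\sqrt a+7X$, where $a=F(w_0)+4\Lambda\mu\bar\sigma^2$. Solving these two inequalities gives

$$X\le2\sqrt Kr_o+\tfrac2{15}\sqrt a,\qquad Y\le14\sqrt Kr_o+2\sqrt a.$$

Both sequences are thus bounded. Now restart the two recursions at an arbitrarily late time. Their initial conditions are forgotten geometrically, so the upper limits of the sequences satisfy the same inequalities with $a=4\Lambda\mu\bar\sigma^2$. Squaring the bound on $Y$ completes the proof. ∎

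## 4. WORST-CASE EXAMPLES

We test Theorem 1 on two settings that can be analyzed rigorously. The identity $J_k=NJ^{\rm glob}-\sum_{\ell\ne k}J_\ell$ shows that A.2 always holds with lower constant $(N-1)\delta$. The restriction on $\Delta$ below therefore loses nothing.

**Theorem 2 (Sharpness).** *Fix $N\ge3$, $\delta\ge2c>0$, $0\le\Delta\le(N-1)\delta$, $\zeta,\sigma\ge0$, $\lambda\in(0,1)$ and $0<\mu\le1/(4\delta)$. Take suprema over all dimensions, costs, matrices, noise processes and starting points satisfying A.1–A.5. Then*

$$\sup\overline{\mathrm{ER}}\ \asymp\ c\sup\mathrm{MSD}\ \asymp\ \mu\sigma^2+\Psi_1,\tag{16}$$

$$\Lambda\mu\sigma^2+\Psi_1\ \lesssim\ \sup\mathrm{ER}\ \lesssim\ \Lambda\mu\sigma^2+\Psi_\Lambda.\tag{17}$$

*The two outer expressions in (17) differ by a factor of at most $2$ if $\Delta\ge\Lambda c$, and at most $\Lambda$ otherwise.*

*Proof.* The upper bounds are Theorem 1, and the last statement follows from the definition of $\Psi_q$. For the lower bounds, it suffices to attain the noise term and the network term separately.

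**Setting 1 (noise term).** Give all nodes the same cost and the same noise, so that (5) reduces to ordinary SGD. With cost $\frac c2|w|^2$ and independent noise $\pm\sigma$,

$$\mathrm{MSD}=\frac{\mu^2\sigma^2}{1-(1-c\mu)^2}\ge\frac{\mu\sigma^2}{2c},\qquad\overline{\mathrm{ER}}\ge\frac{\mu\sigma^2}4.$$

For the logarithm, let $T=1+\lfloor(1/c-1/\delta)/(2\mu)\rfloor$. Use the diagonal quadratic cost on $\mathbb C^T$ with minimizer $0$ and curvatures

$$d_j=\frac1{1/\delta+2\mu j}\in[c,\delta],\qquad0\le j<T.$$

At time $i$, put independent noise $\pm\sigma$ on coordinate $(-i)\bmod T$. When $i$ is a positive multiple of $T$, coordinate $j$ contains the noise of time $i-j$ with a weight of modulus $\mu(1-\mu d_j)^j\ge\mu(1-j\mu d_j)\ge\mu/2$. At these times,

$$\mathbb EF(\bar w_i)\ge\frac{\mu^2\sigma^2}8\sum_{j<T}d_j\ge\frac{\mu\sigma^2}{16}\log(1+2\mu\delta T)\ge\frac{\mu\sigma^2}{16}\log\frac\delta c\gtrsim\Lambda\mu\sigma^2.$$

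**Setting 2 (network term).** We may assume $\zeta>0$. Each node will be held away from the others along a coordinate of its own. A coupling term converts this disagreement into a force along a shared coordinate of curvature $c$.

*Step 1: reduction.* Decreasing $\lambda$, $\delta$ or $\Delta$ only shrinks the class of instances. If $r>\zeta/(2c)$, decrease $\lambda$ until $r=\zeta/(2c)$. This reduces $\Psi_1$ by a factor of at most $2$. Next replace $\delta$ and $c+\Delta$ by their minima with $\zeta/r$, which leaves $\Psi_1$ unchanged. We may thus assume

$$\max\{\delta,c+\Delta\}\,r\le\zeta,\qquad\delta\ge2c,\qquad c+\Delta\le N\delta,$$

so that $\Psi_1=\delta(c+\Delta)r^2/c$. Set

$$m=\tfrac1{100}\min\{\delta,c+\Delta\},\qquad b=\tfrac1{100}\max\{\delta,c+\Delta\},\qquad\omega=\sqrt{m/b}.$$

Since $\gamma\zeta\le r$,

$$\gamma\delta\le1,\qquad\gamma b\le\tfrac1{100},\qquad br\le\tfrac\zeta{100},\qquad b\le\tfrac{N\delta}{100}.\tag{18}$$

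*Step 2: the driving sequence.* Let $\tilde\lambda=\lambda(1-\mu\delta/2)$. For $\ell=1,\dots,N$, define

$$v_{\ell,0}=0,\qquad v_{\ell,i}=\tilde\lambda v_{\ell,i-1}+\lambda\mu u_{\ell,i},$$

where $u_{\ell,i}\in\mathbb C$ is chosen as follows.

- If $r_1\ge r_2$, set $u_{\ell,i}=\bar u=\zeta/2$.
- If $r_1<r_2$, set $\bar u=0$ and $u_{\ell,i}=\pm\sqrt{-1}\,\sigma\,v_{\ell,i-1}/|v_{\ell,i-1}|$, with independent fair signs and the convention $0/0=1$. The increment is orthogonal to $v_{\ell,i-1}$, so $|v_{\ell,i}|^2=\tilde\lambda^2|v_{\ell,i-1}|^2+\lambda^2\mu^2\sigma^2$.

In both cases $|v_{\ell,i}|$ is deterministic and increases to a limit $R$. This limit is $\lambda\mu\zeta/(2(1-\tilde\lambda))$ in the first case and $\lambda\mu\sigma/(1-\tilde\lambda^2)^{1/2}$ in the second. Since $1-\tilde\lambda=(1-\lambda)(1+\gamma\delta/2)\le\frac32(1-\lambda)$, we have $r/6\le R\le r$.

*Step 3: the instance.* Let

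$$A=\lambda I+\tfrac{1-\lambda}N\mathbb 1\mathbb 1^\top,\qquad(\pi_{k\ell})=I-\tfrac1N\mathbb 1\mathbb 1^\top,\qquad x_*=\frac{\omega bR}{64c}.$$

For $w=(x,y_1,\dots,y_N)\in\mathbb C^{N+1}$, define

$$\varphi(x,y)=bR\sqrt{R^2+|y|^2+|\omega(x-x_*)-R|^2},$$

$$J_k(w)=\frac c2|x|^2+\frac\delta4\sum_\ell|y_\ell|^2-\sum_\ell\pi_{k\ell}\big[\varphi(x,y_\ell)+\bar u\,\mathfrak{Re}\{y_\ell\}\big].$$

The noise at node $k$ is $-\pi_{k\ell}(u_{\ell,i}-\bar u)$ on coordinate $y_\ell$, and zero on $x$.

Assumption A.4 is immediate. Assumption A.5 holds because the signs are independent of the past and $\sum_\ell\pi_{k\ell}^2\le1$. The bracketed terms cancel in the average over $k$, so A.1 holds with $w^o=0$.

For A.2 and A.3, note that $\|\nabla\varphi\|\le bR$ and $0\preceq\nabla^2\varphi\preceq\mathrm{diag}(mI,bI)$. The eigenvalues of $\nabla^2J_k$ therefore lie between

$$\min\{c-m,\ \delta/2-b\}\ge-\Delta\qquad\text{and}\qquad\max\{c+m,\ \delta/2+b/N\}\le\delta.$$

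Moreover, $\|\nabla J_k-\nabla J_\ell\|\le2bR+\sqrt2\,\bar u\le\zeta$.

*Step 4: the coordinates $y_\ell$.* Start all of them at zero. Fix $\ell$, and write the value of $y_\ell$ at node $k$ and time $i$ as $\pi_{k\ell}v_{\ell,i}+\varepsilon_{k,i}$. The columns of $(\pi_{k\ell})$ are eigenvectors of $A$ with eigenvalue $\lambda$. Hence

$$\varepsilon_i=A\big[(1-\mu\delta/2)\varepsilon_{i-1}+\mu\xi_i\big],\qquad\varepsilon_0=0,$$

where $\xi_i$ collects the gradients of the terms involving $\varphi$. Whatever the values of $x$, we have $|\xi_{k,i}|\le|\pi_{k\ell}|bR$.

The mean of $\xi_i$ has modulus at most $2bR/N$, and each entry is within $2bR$ of that mean. Summing the geometric series for the mean and for the deviations, and using (18), we get

$$|\varepsilon_{k,i}|\le\frac{4bR}{N\delta}+2\gamma bR\le0.06R.$$

Since $N\ge3$, there is a deterministic time $i_0$, independent of the initial $x$, from which on the iterate of every node $k$ satisfies

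$$|y_k|\ge\tfrac7{12}R,\qquad|y_\ell|\le\tfrac5{12}R\quad(\ell\ne k).\tag{19}$$

*Step 5: the coordinate $x$.* If $x$ starts real, it stays real. The adaptation step at node $k$ is

$$x\mapsto(1-c\mu)x+\frac\mu N\sum_{\ell\ne k}\big[\partial_x\varphi(x,y_k)-\partial_x\varphi(x,y_\ell)\big].\tag{20}$$

This map is nondecreasing, because its derivative is at least $1-\mu\delta$. We have

$$\partial_x\varphi(x_*,y)=-\frac{\omega bR^2}{\sqrt{2R^2+|y|^2}}.$$

Under (19), the second term of (20) at $x=x_*$ is therefore at least

$$\mu\cdot\frac23\cdot12\,\omega bR\Big(\frac1{\sqrt{313}}-\frac1{\sqrt{337}}\Big)\ge\frac{\mu\,\omega bR}{64}=c\mu x_*.$$

From time $i_0$ on, (20) thus maps $[x_*,\infty)$ into itself. The combination step also preserves this half-line.

At all times, the value of (20) is at least $(1-c\mu)x-2\mu bR$. A sufficiently large common initial $x$ therefore puts every node in $[x_*,\infty)$ at time $i_0$. For all $i\ge i_0$, on every sample path,

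$$F(\bar w_i)\ge\frac c2\|\bar w_i-w^o\|^2\ge\frac c2x_*^2=\frac{mbR^2}{8192\,c}\gtrsim\Psi_1.$$

This gives the network term for all three error measures. ∎

**Remark 2.** The examples use noise that may be correlated across nodes and is not always i.i.d. in time, as A.5 permits. The correlation can be removed. In Setting 1, independent signs at the nodes give the same bounds with $\sigma^2/N$. In Setting 2, place the noise $-(u_{\ell,i}-\bar u)$ at node $\ell$ alone. This adds at most $2\sigma/(N\delta)$ to $|\varepsilon_{k,i}|$, so (19) still holds when $N\ge100\sigma/(\delta R)$, with the parameters as reduced in Step 1.

## 5. CONCLUSION

For diffusion adaptation with a strongly convex sum of non-convex costs, we determined the worst-case mean-square deviation and time-averaged excess risk up to universal factors. Local non-convexity enters only through the factor $\min\{\zeta,(\Delta+c)r\}$. Its effect is thus linear in $\Delta$ until the gradient disagreement caps it. The last-iterate bound is also sharp when $\Delta\ge c(1+\log(\delta/c))$. For smaller $\Delta$, we have not determined whether the logarithm in its network term is necessary.

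## 6. REFERENCES

[1] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Found. Trends Mach. Learn.*, vol. 7, no. 4–5, pp. 311–801, 2014.

[2] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *Proc. ICML*, 2020.

[3] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," arXiv:2606.09154, 2026.

[4] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021, 2026.

[5] S. Vlaski and A. H. Sayed, "Distributed learning in non-convex environments—Part I: Agreement at a linear rate," *IEEE Trans. Signal Process.*, vol. 69, pp. 1242–1256, 2021.

[6] S. A. Alghunaim and K. Yuan, "A unified and refined convergence analysis for non-convex decentralized learning," *IEEE Trans. Signal Process.*, vol. 70, pp. 3264–3279, 2022.

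[7] S. Gade and N. H. Vaidya, "Distributed optimization of convex sum of non-convex functions," arXiv:1608.05401, 2016.

[8] W. Choi and J. Kim, "On the convergence of decentralized gradient descent with diminishing stepsize, revisited," arXiv:2203.09079, 2022.

[9] Z. Allen-Zhu and Y. Yuan, "Improved SVRG for non-strongly-convex or sum-of-non-convex objectives," in *Proc. ICML*, 2016, pp. 1080–1089.

[10] Z. Liu and B. K. H. Low, "Decentralized sum-of-nonconvex optimization," in *Proc. AAAI*, 2024; arXiv:2402.02356.

[11] M. Zhang, J. Chen, and C. Richard, "Distributed learning with convex sum-of-non-convex objective."

[12] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, vol. 146, pp. 37–75, 2014.

[13] L. Condat and P. Richtárik, "Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent," arXiv:2611.32428, 2026.

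[14] W. Ou, A. Paudice, and X. Wang, "Nearly tight almost sure convergence rates for the last iterate of SGD," arXiv:2611.24151, 2026.

[15] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
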